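\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\HH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\hth}{\hat\theta_n}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{frontmatter}
\title{Expansions and bootstrap accuracy of every order for the goodness-of-fit test of the bivariate Hermite distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Cram\'er--von Mises statistic built on the empirical probability generating function is known to have a weighted chi-square limit under the bivariate Hermite model, and its bootstrap is known to be consistent. We expand its null distribution in powers of $1/n$, although the data lie on a lattice and the parameters are estimated. For every weight function the remainder is $O(n^{-\rho})$ for all $\rho<9/8$. For the usual weights $t_1^{a_1}t_2^{a_2}$ the expansion holds to every order for almost every $a_1$, including explicit values. For these weights the $J$ times iterated bootstrap test, which is not randomized, has level error $O(n^{-J})$. An example shows that expansions of every order can fail without an arithmetic condition on the weight.
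\end{abstract}
\end{frontmatter}

\section{Introduction}

Pairs of counts, such as the numbers of accidents of one person in two periods, are often correlated and overdispersed. The bivariate Hermite distribution (BHD) is a classical model for them \cite{KK}.

Gonz\'alez-Albornoz and Novoa-Mu\~noz in \cite{GN} test its fit through a weighted $L^2$ distance $V_n$ between the empirical and the fitted probability generating function (pgf). They show that $V_n$ converges to a weighted sum of chi-square variables and that the parametric bootstrap is consistent. Neither statement has a rate. The theory for the related tests of Novoa-Mu\~noz and Jim\'enez-Gamero in \cite{NJ} and of Batsidis et al.\ in \cite{BMJ} is also of first order.

More is known for exact quadratic forms of normalized sums. G\"otze in \cite{G79} obtained the error $O(n^{-1+\epsilon})$. Bentkus and G\"otze in \cite{BG97}, and G\"otze and Zaitsev in \cite{GZ}, obtained $O(n^{-1})$. This cannot be improved in general, even in infinite dimension, because the distribution function can have jumps of order $1/n$. Longer expansions use a smoothness condition of Cram\'er type \cite{BGZ}, or a nondegenerate derivative of order at least three of the functional \cite{G89}. Here the observations lie on a lattice and the limiting functional is quadratic.

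Our aim is to go beyond the order $1/n$ for the statistic of \cite{GN}, without smoothing or randomizing it. We prove the following, uniformly on compact parameter sets.
\begin{itemize}
\item For every weight, the null distribution has an expansion in powers of $1/n$ with remainder $O(n^{-\rho})$ for all $\rho<9/8$.
\item For the weights $t_1^{a_1}t_2^{a_2}$ of \cite{GN}, every $\rho<d$ is allowed if $a_1$ is algebraic of degree $d\ge2$. Every $\rho$ is allowed for almost all $a_1$, for example $a_1=\pi/3$.
\item The $J$ times iterated bootstrap test has level error $O(n^{-J}+n^{-\rho})$. With an extrapolation of the critical value, this also holds on the boundary $\lambda_3=0$, where the null simulations of \cite{GN} take place.
\end{itemize}
Our assumption on the estimator is a higher-order version of the one in \cite{GN}. We verify it for the moment and likelihood estimators.

The proofs use the symmetrization of \cite{G79} and the idea, due to Bentkus and G\"otze in \cite{BG97}, that large values of the characteristic function are well separated. That irrationality improves remainders is known for lattice points in ellipsoids \cite{BG99} and for sums of discrete variables \cite{DH,AP}. The new steps are to turn the arithmetic of one exponent of the weight into an arbitrarily large power saving, and to use such savings to absorb the estimator. For a general weight, we gain a further power from the curvature of the model.

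Section \ref{s2} contains the model and the auxiliary results. Section \ref{s3} gives the expansion, and Section \ref{s4} applies it to the bootstrap. Section \ref{s5} discusses the choice of the weight.

We use the following notation. The weight $w\ge0$ satisfies $0<\int_{[0,1]^2}w<\infty$, and $\HH=L^2([0,1]^2,w)$ has inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For $x\in\mathbb N_0^2$ put $e_x(t)=t^x=t_1^{x_1}t_2^{x_2}$. These functions are linearly independent and have dense span in $\HH$. We write $|u|$ for the maximum norm of a vector and $|\beta|$ for the order of a multi-index of differentiation. The height of a polynomial is the largest absolute value of its coefficients. The constants $C,c>0$ and all $O$-terms are uniform when the parameters range over a compact set. An event holds \emph{with overwhelming probability} (wop) if its complement has probability $O(n^{-A})$ for every $A$.

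\section{Preliminaries}\label{s2}

The BHD has pgf $\exp(\mu\lambda+\sigma^2\lambda^2/2)$, where
\[
\lambda=\lambda_1(t_1-1)+\lambda_2(t_2-1)+\lambda_3(t_1t_2-1).
\]
Put $\gamma=\lambda_1+\lambda_2+\lambda_3$.

\begin{remark}
The parametrization in \cite{GN} needs two corrections. First, the pgf is unchanged by $(\mu,\sigma^2,\lambda_i)\mapsto(\mu/k,\sigma^2/k^2,k\lambda_i)$, so the five parameters cannot be estimated consistently. We fix $\mu=1$, which changes neither the model nor the statistic. Second, the coefficient of $t_1$ has the sign of $\mu-\sigma^2\gamma$, so this quantity must not be negative.
\end{remark}

Accordingly, we work with
\[
\Theta=\{\theta=(\sigma^2,\lambda_1,\lambda_2,\lambda_3):\ \sigma^2,\lambda_1,\lambda_2>0,\ \lambda_3\ge0,\ \sigma^2\gamma<1\}.
\]
The function $v_\theta=\exp(\lambda+\sigma^2\lambda^2/2)$ and its Taylor coefficients $p_\theta(x)$ are defined for all $\theta\in\mathbb C^4$. For $\theta\in\Theta$ they define the law $P_\theta$. We have
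\begin{equation}\label{kappa}
\log v_\theta=\kappa_0+\sum_{y\ne0}\kappa_yt^y,\qquad
\sum_{y\neq0}\kappa_yt^y=(1-\sigma^2\gamma)(\lambda+\gamma)+\tfrac12\sigma^2(\lambda+\gamma)^2,
\end{equation}
where $y\in\{0,1,2\}^2$. On $\Theta$, $\kappa_y\ge0$ for $y\neq0$, and $\kappa_{10},\kappa_{01}>0$.

The two means are $m_i=\lambda_i+\lambda_3$. The first variance is $m_1+\sigma^2m_1^2$, and the covariance is $\lambda_3+\sigma^2m_1m_2$. Solving these equations gives
\begin{equation}\label{mom}
\theta=\Xi(E_\theta\mathbf m(X)),\qquad \mathbf m(x)=\big(x_1,\ x_2,\ x_1(x_1-1)/2,\ x_1x_2\big),
\end{equation}
where $\Xi$ is smooth wherever its first argument is positive.

Smoothness on $\Theta$ is understood up to the face $\lambda_3=0$. A function $L(x;\theta)$ is \emph{regular} if it is smooth in $\theta$ and each $\partial_\theta^\beta L$, $|\beta|\ge0$, is bounded by a polynomial in $|x|$, locally uniformly in $\theta$.

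\begin{proposition}\label{reg}
For $\theta\in\Theta$ and all $x$, we have $p_\theta(x)>0$ and
\[
|p_\vartheta(x)/p_\theta(x)-1|\le 1/2\qquad\text{if }\vartheta\in\mathbb C^4,\ |\vartheta-\theta|\le c(1+|x|)^{-4}.
\]
Consequently $\partial^\beta p_\theta/p_\theta$ and $\partial^\beta\log p_\theta$ are regular for $\beta\ne0$.
\end{proposition}

\begin{proof}
Let $h_x$ be the coefficient of $t^x$ in $\exp(\sum_{y\ne0}\kappa_yt^y)$. It is positive. Differentiation in $t_1$ gives $x_1h_x\ge\kappa_{10}h_{x-(1,0)}$, and similarly for $t_2$. Hence $h_{x-z}\le\{C(1+|x|)\}^{z_1+z_2}h_x$ for $0\le z\le x$. Let primes refer to $\vartheta$. Multiplying the series by $\exp(\sum_{y\neq0}(\kappa'_y-\kappa_y)t^y)$, we get
\[
|h'_x/h_x-1|\le\exp\Big(\sum_{y\ne0}|\kappa_y'-\kappa_y|\{C(1+|x|)\}^{4}\Big)-1 .
\]
Since $p_\theta(x)=e^{\kappa_0}h_x$, the inequality follows. Cauchy's estimates give the last claim.
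\end{proof}

The function $v_\theta$ is entire, so $X$ has locally bounded exponential moments. Thus expectations of regular functions are smooth and can be differentiated term by term. By Rosenthal's inequality, the sample mean of a regular function is wop within $n^{-1/2+\eta}$ of its expectation, for every $\eta>0$. Differentiating \eqref{mom} shows that the four sequences $\partial_ip_\theta$ are linearly independent, so the Fisher information $I(\theta)$ is positive definite.

We say that $a\in\R$ has \emph{finite type in degree} $D\ge1$ if there is $\omega>0$ such that $|N(a)|\ge H^{-\omega}$ for all $H\geq2$ and all nonzero $N\in\Z[z]$ of degree at most $D$ and height at most $H$. By Liouville's inequality, this holds if $a$ is algebraic of degree greater than $D$. It holds for every $D$ if $a$ is an $S$- or $T$-number in Mahler's classification. These include almost all real numbers and all nonzero rational multiples of $e$ and $\pi$; see \cite{Bu}.

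\begin{proposition}\label{small}
Let $a>-1$ have finite type in degree $D$, and let $\eta>0$. There is $D_1$ such that, for all large $T$, some $P\in\Z[t]$ of degree at most $D_1$ and height at most $T^{1/D+\eta}$ satisfies
\[
T^{-1-\eta}\le\Big|\int_0^1P(t)t^a\,dt\Big|\le T^{-1}.
\]
\end{proposition}

\begin{proof}
Put $H=T^{\eta/(3\omega)}$. The pigeonhole principle gives a nonzero $N_0\in\Z[z]$ of degree at most $D$ and height at most $H$ with $|N_0(a)|\le CH^{-D}$. By hypothesis, $|N_0(a)|\ge T^{-\eta/3}$.

Let $j$ be the least integer with $|N_0(a)|^j\le T^{-1-\eta/3}$, and put $N=N_0^j$. Then $j\le j_0$ for some $j_0$ independent of $T$, and $|N(a)|\ge T^{-1-2\eta/3}$. Therefore $N$ has height $O(H^j)=O(T^{(1+2\eta/3)/D})$.

Set $D_1=Dj_0$ and $P(t)=\sum_{i=0}^{D_1}(-1)^i\binom{D_1}{i}N(-i-1)t^i$. By partial fractions,
\[
\int_0^1P(t)t^a\,dt=\frac{D_1!\,N(a)}{(a+1)\cdots(a+D_1+1)}.
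\]
All the required bounds follow for large $T$.
\end{proof}

We need two classical estimates.

\smallskip\noindent\emph{Davenport's lemma} \cite[Lemma 12.6]{Da}. Let $M$ be a real symmetric $d\times d$ matrix and $K>1$. Let $\mathcal N(z)$ be the number of $(m,m')\in\Z^d\times\Z^d$ with $|m|<Kz$ and $|Mm-m'|<z/K$. Then $\mathcal N(z)\ge c_dz^d\mathcal N(1)$ for $0<z\le1$, where $c_d>0$ depends only on $d$.

\smallskip\noindent\emph{Van der Corput's estimate} \cite[Theorem 2.6]{GK}. If $\phi$ is real, of class $C^3$, and $c\Lambda\le|\phi'''|\le C\Lambda$ on an interval of length at most $K$, where $K\ge1$, then the sum over the integers of that interval satisfies
\begin{equation}\label{vdc}
\sum_je^{i\phi(j)}=O\big(K\Lambda^{1/6}+K^{3/4}+K^{1/4}\Lambda^{-1/4}\big).
\end{equation}

Let $X_1,\dots,X_n$ be iid with law $P_\theta$, and define
\[
\Gamma_n(s)=\sup_{g:\mathbb N_0^2\to\R}\Big|E_\theta\exp\Big\{\frac{is}{n}\Big\|\sum_{j=1}^ne_{X_j}\Big\|^2+i\sum_{j=1}^ng(X_j)\Big\}\Big|.
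\]
Given $A>0$, we call $s$ \emph{resonant} if $\Gamma_n(s)\ge n^{-A}$. In particular, $0$ is resonant. The next result is our main tool, and it is essential that $A$ can be arbitrarily large.

\begin{proposition}\label{res}
Let $A>0$ and $0<\delta<1/10$. The following hold for all large $n$, locally uniformly in $\theta\in\Theta$.
\begin{enumerate}
\item[(a)] If $s,s'$ are resonant, then $|s-s'|<n^{3\delta}$ or $|s-s'|>n^{1-3\delta}$.
\item[(b)] Let $w(t)=t_1^aw_2(t_2)$, where $a>-1$ has finite type in degree $D$. Let $1\le\rho<D+1$, and let $\delta$ be so small that $6\delta+(\rho-1+2\delta)(1/D+2\delta)<1$. Then no $s$ with $n^{1-3\delta}\le|s|\le n^\rho$ is resonant.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix an integer $k>(4A+2)/\delta$. In (a) take $D_1=0$. In (b) take $D_1$ from Proposition \ref{small} with $\eta=\delta$. Let
\[
\mathcal S=(\{0,\dots,D_1\}\times\{0,\dots,k\})\setminus\{0\},\qquad d=\#\mathcal S .
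\]
Let $M$ be the Gram matrix of the functions $e_x-1$, $x\in\mathcal S$. Put $\tau=s/(\pi n)$ and $\tau'=s'/(\pi n)$.

We first show that, for resonant $s$, the set
\[
\mathcal A_s=\{m\in\Z^d:\ |m|<n^\delta,\ \dist(\tau Mm,\Z^d)<n^{\delta-1}\}
\]
satisfies
\begin{equation}\label{bohr}
\#\mathcal A_s\ge n^{\delta d-2A-1}.
\end{equation}
Let $W$ be the sum of the $e_{X_j}$ with $j>\lfloor n/2\rfloor$, and let $W'$ be an independent copy. The Cauchy--Schwarz inequality, applied to the expectation over the first half of the sample, gives
\[
\Gamma_n(s)^2\le E\,|\chi(\tau(W-W'))|^{\lfloor n/2\rfloor},\qquad \chi(h)=E_\theta e^{2\pi i\langle e_X,h\rangle}.
\]
Since all probabilities are positive,
\[
|\chi(h)|^2=\sum_{x,y}p_\theta(x)p_\theta(y)\cos(2\pi\langle e_x-e_y,h\rangle)
\le1-c\max_{x\in\mathcal S}\dist(\langle e_x-1,h\rangle,\Z)^2 .
\]
So $\Gamma_n(s)^2\le P(\mathcal E)+e^{-c\log^2n}$, where $\mathcal E$ is the event that
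\[
\dist(\tau\langle e_x-1,W-W'\rangle,\Z)\le n^{-1/2}\log n\qquad\text{for all }x\in\mathcal S.
\]

Condition on $W'$, on which observations of the second half fall in $\mathcal S\cup\{0\}$, and on the values of the others. At least $cn$ of them fall in that set, wop. Then $W$ equals a fixed element plus $\sum_{x\in\mathcal S}m_x(e_x-1)$, where $m$ is a vector of multinomial counts. Its point probabilities are $O(n^{-d/2})$, and wop it lies within $\sqrt n\log n$ of its mean. On $\mathcal E$, the vector $\tau Mm$ lies modulo $\Z^d$ in a fixed cube of side $2n^{-1/2}\log n$.

Cut these two cubes into $O(\log^dn)$ cubes each, of sides less than $n^{1/2}$ and $n^{-1/2}$ respectively. If two vectors $m$ belong to the same pair of small cubes, their difference is counted by $\mathcal N(1)$ in Davenport's lemma, for the matrix $\tau M$ and $K=\sqrt n$. Hence
\[
n^{-2A}\le Cn^{-d/2}(\log n)^{2d}\mathcal N(1)+O(n^{-2A-1}).
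\]
Davenport's lemma with $z=n^{\delta-1/2}$ now gives \eqref{bohr}.

Next let $s,s'$ be resonant, and put $\mathcal S_0=\{(0,1),\dots,(0,k)\}$. To $(m,m')\in\mathcal A_s\times\mathcal A_{s'}$ assign the vector $m-m'$ together with the coordinates of $m$ outside $\mathcal S_0$. There are $O(n^{\delta(2d-k)})$ possible values and at least $n^{2\delta d-4A-2}$ pairs. So two distinct pairs have the same value. Their difference has the form $(m,m)$, where $m\ne0$ is supported on $\mathcal S_0$ and
\[
|m|<2n^\delta,\qquad\dist((\tau-\tau')Mm,\Z^d)<4n^{\delta-1}.
\]
Put $q(t_2)=\sum_{j=1}^km_{(0,j)}(t_2^j-1)$. Then $c\le\|q\|^2\le Cn^{2\delta}$. If $P\in\Z[t_1]$ has degree at most $D_1$ and height $H$, then $Pq$ is an integer combination of the $e_x-1$, $x\in\mathcal S$, with coefficients $O(Hn^\delta)$. Therefore
\begin{equation}\label{key}
\dist\big((\tau-\tau')\langle q,Pq\rangle,\Z\big)\le CHn^{2\delta-1}.
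\end{equation}

For (a), take $P=1$. If $n^{3\delta}\le|s-s'|\le n^{1-3\delta}$, then $|\tau-\tau'|\,\|q\|^2$ lies between $cn^{3\delta-1}$ and $Cn^{-\delta}$. This contradicts \eqref{key}.

For (b), take $s'=0$. The product form of $w$ gives
\[
|\tau\langle q,Pq\rangle|=u\Big|\int_0^1P(t)t^adt\Big|,\qquad u=(a+1)|\tau|\,\|q\|^2\in[cn^{-3\delta},Cn^{\rho-1+2\delta}].
\]
Apply Proposition \ref{small} with $T=\max(4u,n^\delta)$. For the resulting polynomial, $|\tau\langle q,Pq\rangle|$ lies in $[cn^{-4\delta}T^{-\delta},1/4]$. For a suitable integer multiple of $P$ it therefore lies in $[1/4,1/2]$. This multiple has height $H\le Cn^{4\delta}T^{1/D+2\delta}=o(n^{1-2\delta})$, which again contradicts \eqref{key}.
\end{proof}

\section{The test statistic and the expansion of its null distribution}\label{s3}

The hypothesis is $H_0$: the observations have law $P_\theta$ for some $\theta\in\Theta$. For an estimator $\hth$ with values in $\R^4$, the statistic of \cite{GN} is
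\[
V_n=n\|v_n-v_{\hth}\|^2,\qquad v_n=\frac1n\sum_{j=1}^ne_{X_j}.
\]
Let $\Theta_0$ be a relatively open subset of $\Theta$.

\begin{assumption}\label{A}
For every $B>0$ there are a regular function $L:\mathbb N_0^2\times\Theta_0\to\R^r$ with $E_\theta L=0$, and a polynomial map $R_\theta:\R^r\to\R^4$ with $R_\theta(0)=0$, of bounded degree and with coefficients smooth in $\theta$, such that wop
\[
\hth-\theta=R_\theta(\bar L)+O(n^{-B}),\qquad \bar L=\frac1n\sum_{j=1}^nL(X_j;\theta).
\]
Moreover, the influence function $\ell=R_\theta'(0)L$ satisfies $\sum_x\ell_i(x;\theta)\partial_jp_\theta(x)=1$ if $i=j$, and $0$ otherwise.
\end{assumption}

The \emph{moment estimator} is $\Xi(n^{-1}\sum_j\mathbf m(X_j))$. The \emph{unrestricted likelihood estimator} maximizes $\prod_jp_\vartheta(X_j)$ over the $\vartheta\in\R^4$ within distance $n^{-1/3}$ of the moment estimator. Its last coordinate may be negative. An estimator is given an arbitrary value when it does not exist.

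\begin{proposition}\label{est}
The moment estimator and the unrestricted likelihood estimator satisfy Assumption \ref{A} with $\Theta_0=\Theta$. The maximum likelihood estimator over $\Theta$ satisfies it with $\Theta_0=\Theta\cap\{\lambda_3>0\}$.
\end{proposition}

\begin{proof}
For the moment estimator, expand $\Xi$ by Taylor's formula. The condition on $\ell$ is the derivative of \eqref{mom}.

For the likelihood we follow the method of Bhattacharya and Ghosh in \cite{BhG}. We have $\max_j|X_j|\le\log^2n$ wop. By Proposition \ref{reg}, the function
\[
l_n(\vartheta)=\frac1n\sum_j\log\{p_\vartheta(X_j)/p_\theta(X_j)\}
\]
is then holomorphic and bounded by $1$ for $|\vartheta-\theta|\le c\log^{-8}n$. So each of its derivatives is bounded by a power of $\log n$ on the real ball $|\vartheta-\theta|\le n^{-1/4}$. It follows that, wop, its Hessian is $-I(\theta)+o(1)$ on this ball, while $\nabla l_n(\theta)=O(n^{-1/2+\eta})$. Hence $l_n$ has a unique maximizer $\theta+h$ on the ball. It is a stationary point, and $h=O(n^{-1/2+\eta})$. It equals the unrestricted likelihood estimator wop.

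Let $L$ consist of the centered functions $\partial^\beta\nabla\log p_\theta$, $|\beta|\le k$. For $k$ large, Taylor's formula shows that
\[
\sum_{|\beta|\le k}\big(E_\theta\partial^\beta\nabla\log p_\theta+z_\beta\big)h^\beta/\beta!=0
\]
for some $z=\bar L+O(n^{-B})$, the remainder being absorbed in $z_0$. By the implicit function theorem, $h$ is a smooth function of $z$ near $0$. Take for $R_\theta$ a Taylor polynomial of this function of high degree. Then $\ell=I(\theta)^{-1}\nabla\log p_\theta$, which has the required property.

Finally let $\lambda_3>0$. It suffices to show that, wop, every $\vartheta\in\Theta$ with likelihood at least that of $\theta$ lies in the ball above. Let $P_n$ be the empirical law. There are $\exp\{O(\log^5n)\}$ empirical laws supported on $|x|\le\log^2n$, and each has probability at most $\exp\{-n\,\mathrm{KL}(P_n\|P_\theta)\}$. So, wop,
\[
\mathrm{KL}(P_n\|P_\vartheta)\le\mathrm{KL}(P_n\|P_\theta)\le n^{-2/3}.
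\]
Pinsker's inequality gives $\sup_x|p_\vartheta(x)-p_\theta(x)|=O(n^{-1/3})$. Now the parameter is a smooth function of the probabilities with $x_1+x_2\le2$. Indeed, these determine the corresponding $\kappa_y$ smoothly, and with $u=1-\sigma^2\gamma$ formula \eqref{kappa} gives successively
\begin{gather*}
u\lambda_1=\kappa_{10},\qquad u\lambda_2=\kappa_{01},\qquad \sigma^2/u^2=2\kappa_{20}/\kappa_{10}^2,\\
u\lambda_3=\kappa_{11}-(\sigma^2/u^2)\kappa_{10}\kappa_{01},\qquad 1/u=1+(\sigma^2/u^2)\,u\gamma .
\end{gather*}
Thus $|\vartheta-\theta|=O(n^{-1/3})$.
\end{proof}

We call $\rho\ge1$ \emph{admissible} in either of the following cases:
\begin{enumerate}
\item[(W1)] $w$ is arbitrary and $\rho<9/8$;
\item[(W2)] $w(t)=t_1^aw_2(t_2)$, where $a>-1$ has finite type in degree $D$, and $\rho<D+1$.
\end{enumerate}
Let $\mathcal B$ be the space of real polynomials $b$ on $\R^4$ with $b(0)=0$ and degree at most some fixed number. In the next theorem, $b=0$ gives the null distribution of $V_n$. Other values of $b$ are needed for the bootstrap.

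\begin{theorem}\label{T1}
Suppose that Assumption \ref{A} holds and that $\rho$ is admissible. There are smooth functions $F_l(x,\theta,b)$ such that, uniformly for $(\theta,b)$ in compact subsets of $\Theta_0\times\mathcal B$,
\[
\sup_{x\in\R}\Big|P_\theta\{V_n-b(\hth-\theta)\le x\}-\sum_{0\le l<\rho}n^{-l}F_l(x,\theta,b)\Big|=O(n^{-\rho}).
\]
On such sets, the $F_l$ and all their derivatives are bounded uniformly in $x$. The term $F_0(x,\theta)$ does not depend on $b$ and has a positive density on $(0,\infty)$. It is the distribution function of $\sum_j\nu_j\chi^2_{1j}$, where the $\chi^2_{1j}$ are independent chi-square variables with one degree of freedom and the $\nu_j$ are the eigenvalues of the covariance operator $C_\theta$ of $e_X-\sum_i\ell_i(X;\theta)\partial_iv_\theta$.
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to a polynomial.} Apply Assumption \ref{A} with $B=\rho+1$, and fix an integer $k>2\rho+2$. Put
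\[
\eps=n^{-1/2},\qquad Y(x)=(e_x-v_\theta,L(x;\theta)),\qquad S_n=\eps\sum_jY(X_j).
\]
For $\zeta=(y,z)\in\HH\times\R^r$ define
\[
\Phi(\zeta)=\Big\|y-\sum_{1\le|\beta|\le k}\frac{R_\theta(z)^\beta}{\beta!}\partial^\beta v_\theta\Big\|^2,\qquad
f_\eps(\zeta)=\eps^{-2}\Phi(\eps\zeta)-b(R_\theta(\eps z)).
\]
By Taylor's formula, wop,
\begin{equation}\label{red}
V_n-b(\hth-\theta)=f_\eps(S_n)+O(n^{-\rho}).
\end{equation}
Let $Z\zeta$ be the finite vector formed by $z$ and the numbers $\langle y,\partial^\beta v_\theta\rangle$, $1\le|\beta|\le k$. Then
\begin{equation}\label{form}
f_\eps(\zeta)=\|y\|^2+g(\eps,Z\zeta),\qquad f_{-\eps}(-\zeta)=f_\eps(\zeta),\qquad f_0(\zeta)=\|\Pi\zeta\|^2,
\end{equation}
where $g$ is a polynomial and $\Pi\zeta=y-\sum_i(R_\theta'(0)z)_i\partial_iv_\theta$. Write $\varphi_n(s)=E_\theta e^{isf_\eps(S_n)}$.

\smallskip
\emph{Step 2: small frequencies.} Fix an even integer $N\ge2\rho+2$. We show that
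\begin{equation}\label{low}
\varphi_n(s)=\sum_{l<N/2}n^{-l}\psi_l(s)+O\big(n^{-N/2}|s|(1+|s|)^{C_1}\big),
\end{equation}
where $\psi_l(0)=0$ for $l\ge1$, and where the $\psi_l$ and all their derivatives in $(s,\theta,b)$ decrease faster than any power of $|s|$. Expansions of this kind are classical \cite{G79,G89}. We give the argument because we need the dependence on $(\theta,b)$.

Let $G$ be centered Gaussian with the covariance of $Y=Y(X)$. Consider the commuting operators
\begin{gather*}
\mathsf Th(\zeta)=Eh(\zeta+\eps Y),\qquad \mathsf Uh(\zeta)=Eh(\zeta+\eps G),\\
\mathsf M_dh(\zeta)=E\,h^{(d)}(\zeta)[Y,\dots,Y].
\end{gather*}
We use the norms $\max_{d\le j}\sup_\zeta\|h^{(d)}(\zeta)\|/(1+\|\zeta\|)^q$, with $q$ fixed and large. An operator bound $O(\cdot)$ may lose a number of derivatives that depends only on $N$. By Rosenthal's inequality, products of at most $n$ factors $\mathsf T,\mathsf U$ are uniformly bounded. Taylor's formula gives, to any finite order,
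\[
\mathsf T\sim\sum_d\frac{\eps^d\mathsf M_d}{d!},\qquad \mathsf U\sim\sum_d\frac{\eps^{2d}\mathsf M_2^d}{2^dd!},\qquad \mathsf M_1=0.
\]
In particular $\Delta=\mathsf T-\mathsf U=O(\eps^3)$ and $1-\mathsf U=O(\eps^2)$. In the identity
\[
\mathsf T^n=\sum_{j<N}\binom nj\mathsf U^{n-j}\Delta^j+\sum_{i=0}^{n-N}\binom{n-1-i}{N-1}\mathsf T^i\mathsf U^{n-N-i}\Delta^N,
\]
the last sum is $O(n^N\eps^{3N})=O(\eps^N)$. Also, for $1\le j<N$,
\[
\mathsf U^{n-j}=\mathsf U^n\sum_{i<N}\binom{j+i-1}{i}(1-\mathsf U)^i+O(\eps^{2N}).
\]
Evaluating at $\zeta=0$, we obtain
\[
Eh(S_n)=\sum_{j<N}\eps^jE(\mathsf D_jh)(G)+O(\eps^N),
\]
with a remainder proportional to one of the norms of $h$. Here $\mathsf D_0=1$, and $\mathsf D_j$ is a universal polynomial in the $\mathsf M_d$. In each of its monomials the total order of differentiation has the parity of $j$, because $n=\eps^{-2}$.

Take $h=e^{isf_\eps}-1$ and expand it as $\sum_{m<N}\eps^mh_m$ plus a remainder. The norms of $h$, of the $h_m$, and of $\eps^{-N}$ times the remainder are $O(|s|(1+|s|)^{C_1})$. For $m\ge1$, $h_m$ is $e^{isf_0}$ times a polynomial in $(s,Z\zeta)$. By \eqref{form}, $h_m(-\zeta)=(-1)^mh_m(\zeta)$. Since $G$ is symmetric, $E(\mathsf D_jh_m)(G)=0$ when $j+m$ is odd. This gives \eqref{low}, with $\psi_l(0)=0$ for $l\geq1$ and
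\[
\psi_0(s)=\det(1-2isC_\theta)^{-1/2}.
\]

To study the other $\psi_l$, we use the Gaussian formula
\begin{multline*}
E\exp\{is\|\Pi(G+\zeta)\|^2+\xi\cdot Z(G+\zeta)\}\\
=\psi_0(s)\exp\big\{is\langle(1-2isC_\theta)^{-1}u,u\rangle+\xi\cdot Z\zeta+\tfrac12\mathrm{Var}(\xi\cdot ZG)\big\},
\end{multline*}
where $\xi$ is real and $u=\Pi\zeta+E\{(\xi\cdot ZG)\Pi G\}$. Each $\psi_l$ is obtained from it by differentiating in $(\xi,\zeta)$ at $0$, averaging over independent copies of $Y$, and forming a linear combination with coefficients polynomial in $s$ and smooth in $(\theta,b)$. The resolvent has norm at most $1$. By Proposition \ref{reg}, the moments of $Y$ are smooth in $\theta$, and $C_\theta$ is smooth in trace norm. So every derivative of $\psi_l$ is bounded by $|\psi_0(s)|$ times a polynomial in $|s|$.

An element of $\ker C_\theta$ that is orthogonal to $v_\theta$ and to the $\partial_iv_\theta$ is orthogonal to every $e_x$, and hence is zero. Thus $C_\theta$ has infinitely many positive eigenvalues. By continuity, each is locally bounded away from zero. Therefore $|\psi_0(s)|=\prod_j(1+4s^2\nu_j^2)^{-1/4}$ decreases faster than any power.

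Let $F_0$ be the distribution function with characteristic function $\psi_0$. For $l\ge1$ let
\[
F_l(x,\theta,b)=\frac1{2\pi}\int e^{-isx}\frac{\psi_l(s)}{-is}\,ds.
\]
These functions have the stated smoothness and bounds. The density of $F_0$ is positive on $(0,\infty)$, because that of $\sum_{j\le3}\nu_j\chi^2_{1j}$ is, and the support of the remaining sum contains $0$.

\smallskip
\emph{Step 3: removing the estimator.} Let $|s|\le n^\rho$. Let $\chi_0$ be a smooth function with compact support and values in $[0,1]$, equal to $1$ on the unit ball. The function $u\mapsto\chi_0(u/n)e^{isg(\eps,u)}$ is defined on a space of fixed dimension. The volume of its support and its derivatives of each fixed order are bounded by powers of $n$. It is therefore equal to $\int e^{i\xi\cdot u}\hat g(\xi)\,d\xi$ with $\int|\hat g|=O(n^{C_2})$.

We have $|ZS_n|\le n$ wop. Both $\xi\cdot ZS_n$ and
\[
n\|v_n-v_\theta\|^2-\frac1n\Big\|\sum_je_{X_j}\Big\|^2
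\]
are sums over $j$ of one function of $X_j$. Hence, by \eqref{form},
\[
|\varphi_n(s)|\le Cn^{C_2}\Gamma_n(s)+O(n^{-\rho-1}).
\]
We now define resonance with $A=C_2+\rho+1$. Then
\begin{equation}\label{minor}
\varphi_n(s)=O(n^{-\rho-1})\qquad\text{if }|s|\le n^\rho\text{ and $s$ is not resonant.}
\end{equation}

\emph{Step 4: the cubic term.} This step is needed only in case (W1). We prove that, for fixed $0<\delta<1/10$,
\begin{equation}\label{major}
\varphi_n(s)=O(n^{-1/8+\delta})\qquad\text{if }n^{1-3\delta}\le|s|\le n^{9/8}.
\end{equation}
Let $Q=(Q_x)$ be a real sequence with sum zero that decreases faster than any power of $|x|$. Put $\zeta_Q=(y_Q,z_Q)=\sum_xQ_xY(x)$. Let $u_1(Q)$ and $u_2(Q)$ be the linear and quadratic parts of $R_\theta$, evaluated at $z_Q$. Write $\dot v$ and $\ddot v$ for the first two differentials of $\theta\mapsto v_\theta$. The cubic part of $\Phi(\zeta_Q)$ is
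\[
\mathcal C(Q)=-\big\langle y_Q-\dot vu_1,\ 2\dot vu_2+\ddot v(u_1,u_1)\big\rangle .
\]
We claim that it is not identically zero.

First, the six functions $\partial_{\lambda_i}\partial_{\lambda_j}v_\theta$ are linearly independent modulo the range of $\dot v$. After division by $v_\theta$, a relation would read
\[
\{(1+\sigma^2\lambda)^2+\sigma^2\}q_2=(1+\sigma^2\lambda)q_1+q_0\lambda^2,
\]
where $q_j$ is a form of degree $j$ in $(t_1-1,t_2-1,t_1t_2-1)$. The right side has degree at most $2$ in each $t_i$, and the factor in braces has degree exactly $2$ in each. So $q_2$ is constant in $t$, and it is zero because it vanishes at $(1,1)$. With $r_i=t_i-1$, the three arguments of $q_2$ span the same space as $r_1,r_2,r_1r_2$. The six pairwise products of the latter are distinct monomials, so $q_2$ is the zero form.

Now suppose that $\mathcal C\equiv0$. For $h\in\R^4$ let $Q^h=\sum_ih_i\partial_ip_\theta$. Then $y_{Q^h}=\dot vh$, and $u_1(Q^h)=h$ by Assumption \ref{A}. The first factor of $\mathcal C$ thus vanishes at $Q^h$, and differentiating there gives
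\[
\langle y_Q-\dot vu_1(Q),g_h\rangle=0\quad\text{for all }Q,\qquad g_h=2\dot vu_2(Q^h)+\ddot v(h,h).
\]
The $g_h$ span a space of dimension at least $6$. This space contains an element $g_*\ne0$ orthogonal to the range of $\dot v$. Then $\langle y_Q,g_*\rangle=0$ for all $Q$, so $\langle e_x,g_*\rangle$ does not depend on $x$. It tends to $0$ as $|x|\to\infty$, by dominated convergence. Hence $g_*=0$, a contradiction.

By truncation, rational approximation and homogeneity, we can choose $Q$ with finite support, integer entries and $\mathcal C(Q)\ne0$. The same $Q$ works in a neighborhood of $\theta$, so finitely many choices cover a compact set.

Let $\mathbf n=(n_x)$ be the vector of cell counts, so that $S_n=\eps\sum_xn_xY(x)$. It lies wop in the convex set $\mathcal T$ defined by $\|S_n\|\le n^{1/4}$ and
\[
|n_x-np_\theta(x)|\le\sqrt n\log n\qquad\text{whenever }Q_x\ne0 .
\]
Condition on the class of $\mathbf n$ modulo $\Z Q$. This class meets $\mathcal T$ in points $\mathbf n_0+jQ$, where $j$ runs over an interval of length at most $K=C\sqrt n\log n$. Since $\sum_xQ_x=0$, the multinomial formula shows that the ratio of the probabilities of $\mathbf n+Q$ and $\mathbf n$ is
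\[
\{1+O(1/n)\}\prod_{x:Q_x\neq0}\{np_\theta(x)/n_x\}^{Q_x}=1+O(n^{-1/2}\log n).
\]
This holds on $\mathcal T$ and up to $\sqrt n$ steps away from it. So each point of $\mathcal T$ has at least $\sqrt n/\log n$ points of comparable probability in its class. On the interval, the conditional probabilities are therefore $O(n^{-1/2}\log n)$, and their total variation in $j$ is $O(n^{-1/2}\log^3n)$.

Let $S^0$ be the value of $S_n$ at $\mathbf n_0$. The phase is $\phi(j)=sf_\eps(S^0+j\eps\zeta_Q)$. On the interval, $\eps\|S^0+j\eps\zeta_Q\|\le n^{-1/4}$, so
\[
\phi'''(j)=6sn^{-2}\{\mathcal C(Q)+o(1)\}.
\]
Partial summation and \eqref{vdc}, with $\Lambda=|s|/n^2\in[n^{-1-3\delta},n^{-7/8}]$, bound the contribution of $\mathcal T$ to the conditional expectation by
\[
C\log^4n\,\big(n^{-7/48}+n^{-1/8}+n^{-1/8+3\delta/4}\big).
\]
This proves \eqref{major}.

\smallskip
\emph{Step 5: conclusion.} Choose $\delta<1/10$ with $3\delta(C_1+1)\le1$. In case (W1) require also $\rho+8\delta<9/8$. In case (W2) require the inequality of Proposition \ref{res}(b). By Esseen's smoothing inequality, the uniform distance between the distribution function of $f_\eps(S_n)$ and $\sum_{l<N/2}n^{-l}F_l$ is at most
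\[
C\int_{|s|\le n^\rho}\Big|\varphi_n(s)-\sum_{l<N/2}n^{-l}\psi_l(s)\Big|\frac{ds}{|s|}+Cn^{-\rho}.
\]
The range $|s|\le n^{3\delta}$ contributes $O(n^{-\rho})$ by \eqref{low}. Outside it, the $\psi_l$ are negligible, and the nonresonant $s$ contribute $O(n^{-\rho})$ by \eqref{minor}. Since $0$ is resonant, Proposition \ref{res}(a) shows that the remaining $s$ satisfy $|s|>n^{1-3\delta}$.

In case (W2) there are no such $s$, by Proposition \ref{res}(b). In case (W1), the resonant points of any interval of length $n^{1-3\delta}$ form a set of diameter at most $n^{3\delta}$. By \eqref{major}, they contribute at most
\[
Cn^{-1/8+\delta}\sum_{1\le j\le n^\rho}\frac{n^{3\delta}}{jn^{1-3\delta}}=O(n^{-9/8+7\delta}\log n)=O(n^{-\rho}).
\]
Finally, the $F_l$ and their derivatives are bounded. We may therefore drop the terms with $l\ge\rho$ and apply \eqref{red}.
\end{proof}

The functions $F_l$ depend on the unknown parameter and are hard to compute. The next section shows that the bootstrap takes them into account automatically.

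\section{The bootstrap estimator}\label{s4}

Let $\hth^+$ be $\hth$ with its last coordinate replaced by its positive part. Let $V_n^*$ be the statistic computed from a sample of size $n$ drawn from $P_{\hth^+}$, and let $P_*$ denote probability given the data.

For testing we use the iterated bootstrap of Beran \cite{Be} and of Hall and Martin \cite{HM}, in the form that corrects the critical value additively. Fix $\alpha\in(0,1)$ and an integer $J\ge1$.

The ordinary bootstrap can fail on a boundary \cite{An}. We therefore allow the estimator to cross the face $\lambda_3=0$ and extrapolate the critical value, by the reflection device of Hestenes \cite{He}. Given $c:\Theta\to\R$, put $\tilde c=c$ on $\Theta$. For $h>0$ put
\begin{equation}\label{ext}
\tilde c(\sigma^2,\lambda_1,\lambda_2,-h)=\sum_{k=0}^{2J}(-1)^k\binom{2J+1}{k+1}c(\sigma^2,\lambda_1,\lambda_2,kh),
\end{equation}
provided that all the points on the right lie in $\Theta$. Elsewhere put $\tilde c=0$. Formula \eqref{ext} is exact for polynomials of degree at most $2J$, because their differences of order $2J+1$ vanish.

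Starting from $c_{n,0}=0$, define for $\theta\in\Theta$
\[
c_{n,j+1}(\theta)=c_{n,j}(\theta)+\inf\big\{x:\ P_\theta\{V_n-\tilde c_{n,j}(\hth)\le x\}\ge1-\alpha\big\}.
\]
Evaluating $\tilde c_{n,J}(\hth)$ requires $J$ nested levels of parametric resampling. As in the theory of \cite{GN}, bootstrap probabilities are exact, with no Monte Carlo error. The test function is
\[
\Psi_J=\begin{cases}1,&\text{if }V_n>\tilde c_{n,J}(\hth),\\0,&\text{otherwise.}\end{cases}
\]
When $\hth\in\Theta$, $\Psi_1$ is the bootstrap test of \cite{GN}, up to the convention for ties.

\begin{theorem}\label{T2}
Suppose that Assumption \ref{A} holds and that $\rho$ is admissible.
\begin{enumerate}
\item[(a)] Let $\theta\in\Theta_0$. Whatever the law of the data, if $\hth$ lies in a small fixed neighborhood of $\theta$, then
\[
\sup_x|P_*\{V_n^*\le x\}-P_\theta\{V_n\le x\}|\le C\big(|\hth-\theta|+n^{-\rho}\big).
\]
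Under $P_\theta$ this is almost surely $O(\sqrt{\log\log n/n})$.
\item[(b)] Uniformly on compact subsets of $\Theta_0$,
\[
P_\theta(\Psi_J=1)=\alpha+O(n^{-J}+n^{-\rho}).
\]
\end{enumerate}
In particular, if $w=t_1^{a_1}t_2^{a_2}$ and $a_1$ has finite type in degree $J$, the level error is $O(n^{-J})$.
\end{theorem}

\begin{proof}
For (a), apply Theorem \ref{T1} with $b=0$ at $\theta$ and at $\hth^+$. The $F_l$ are Lipschitz in $\theta$, and $|\hth^+-\theta|\le|\hth-\theta|$. The almost sure rate follows from Assumption \ref{A}, the Borel--Cantelli lemma and the law of the iterated logarithm.

For (b), we may decrease $\rho$ so that $\rho<J+1/2$. Let $\mathcal B$ have degree $2J$, and put $H_n=\sum_{l<\rho}n^{-l}F_l$. Let $q(\theta)$ be the $(1-\alpha)$-quantile of $F_0(\cdot,\theta)$. The density of $F_0$ is positive there, and $F_0$ does not depend on $b$. By the implicit function theorem, for large $n$ the equation $H_n(x,\theta,b)=1-\alpha$ has a unique solution near $q(\theta)$, of the form
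\[
x_n(\theta,b)=q(\theta)+n^{-1}r(n^{-1},\theta,b),
\]
with $q$ and $r$ smooth.

For a smooth function $g$, let $b_g(\theta)\in\mathcal B$ be the Taylor polynomial of degree $2J$ of $h\mapsto g(\theta+h)-g(\theta)$. Define
\[
g_{n,0}=0,\qquad g_{n,j+1}(\theta)=x_n(\theta,b_{g_{n,j}}(\theta)).
\]
On each compact set these functions are defined for large $n$, and each of their derivatives is bounded in $n$. For $j\ge1$,
\[
g_{n,j+1}-g_{n,j}=n^{-1}\{r(n^{-1},\theta,b_{g_{n,j}})-r(n^{-1},\theta,b_{g_{n,j-1}})\}.
\]
By induction on $j$, it follows that
\begin{equation}\label{contr}
\partial^\beta(g_{n,j+1}-g_{n,j})=O(n^{-j})\qquad\text{for every }\beta .
\end{equation}

We next prove by induction that $c_{n,j}=g_{n,j}+O(n^{-\rho})$, locally uniformly on $\Theta_0$. This is clear for $j=0$. Suppose that it holds for $j$. The points at which $\tilde c_{n,j}(\hth)$ evaluates $c_{n,j}$ are within $C|\hth-\theta|$ of $\theta$, and wop they lie in a compact subset of $\Theta_0$. Also $|\hth-\theta|^{2J+1}=O(n^{-\rho})$ wop. Taylor's formula and the exactness of \eqref{ext} give, wop,
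\[
\tilde c_{n,j}(\hth)=g_{n,j}(\theta)+b_{g_{n,j}}(\theta)(\hth-\theta)+O(n^{-\rho}).
\]
Theorem \ref{T1} now yields, uniformly in $x$,
\begin{equation}\label{df}
P_\theta\{V_n-\tilde c_{n,j}(\hth)\le x\}=H_n\big(x+g_{n,j}(\theta),\theta,b_{g_{n,j}}(\theta)\big)+O(n^{-\rho}).
\end{equation}
The derivative of $H_n$ in its first argument is bounded below near $q(\theta)$. So the $(1-\alpha)$-quantile of the left side is $g_{n,j+1}(\theta)-g_{n,j}(\theta)+O(n^{-\rho})$, and the induction is complete.

Take $j=J$ and $x=0$ in \eqref{df}. By \eqref{contr}, replacing the first argument $g_{n,J}(\theta)$ by $g_{n,J+1}(\theta)$ costs $O(n^{-J})$. After this replacement, the value of $H_n$ is $1-\alpha$.
\end{proof}

\begin{remark}
For every weight, the proof identifies the $1/n$ term in the level of the single bootstrap test. Indeed, \eqref{df} with $j=J=1$ gives, for $1<\rho<9/8$,
\[
P_\theta(\Psi_1=1)=\alpha+\frac{F_1(q(\theta),\theta,0)-F_1(q(\theta),\theta,b_q(\theta))}{n}+O(n^{-\rho}).
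\]
\end{remark}

\begin{remark}
If $\hth\to\theta\in\Theta_0$, the critical value tends to $q(\theta)$ for every $J$. If the pgf $v$ of the data is not that of a BHD, then $V_n/n\to\|v-v_\theta\|^2>0$. Thus every $\Psi_J$ is consistent against such alternatives.
\end{remark}

\section{The choice of the weight function}\label{s5}

Table \ref{tab} summarizes the results. They are asymptotic, and no simulation is reported here. The simulations in \cite{GN} favor $a_1=a_2=1$. The nearby choice $a_1=\pi/3$, $a_2=1$ gives accuracy of every order.

\begin{table}[ht]
\centering\small
\caption{Admissible exponents and level errors. In the last two rows, $w=t_1^{a_1}t_2^{a_2}$ with any $a_2>-1$.}\label{tab}
\begin{tabular}{lll}
\hline
Weight & Admissible $\rho$ & Level error of $\Psi_J$\\
\hline
arbitrary & $\rho<9/8$ & $O(n^{-J}+n^{-\rho})$\\
$a_1$ algebraic of degree $d\ge2$ & $\rho<d$ & $O(n^{-J})$ for $J<d$\\
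$a_1=\pi/3$, $a_1=e$, almost every $a_1$ & all & $O(n^{-J})$ for all $J$\\
\hline
\end{tabular}
\end{table}

We do not claim that the exponents $9/8$ and $d$ are optimal. However, Theorem \ref{T1} cannot hold for all $\rho$ without a condition on the weight.

\begin{proposition}
Let $w=1$ and $\theta=(1/4,1,1,0)$, and let $\hth$ be the moment estimator. There is $C$ such that $\max_xP_\theta(V_n=x)\ge n^{-C}$ for all large multiples $n$ of $8$. Hence the distribution function of $V_n$ has no continuous approximation with uniform error $o(n^{-C})$.
\end{proposition}

\begin{proof}
The vector $\mathbf m(X)$ has mean $(1,1,5/8,5/4)$. Its support contains $0$ and generates $\Z^4$. The lattice local limit theorem gives $P_\theta(\hth=\theta)\ge cn^{-2}$.

Let $K=\lceil10\log n/\log\log n\rceil$. The probability that the coordinates of one observation add up to more than $K$ is at most
\[
v_\theta(\sqrt K,\sqrt K)K^{-K/2}=n^{-5+o(1)}.
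\]
So, with probability at least $cn^{-2}$, we have $\hth=\theta$ and all coordinate sums are at most $K$. It suffices to show that $V_n$ takes only $n^{O(1)}$ values on this event. There,
\[
V_n=\frac1n\sum_{i,j}\langle e_{X_i},e_{X_j}\rangle-2\sum_j\langle e_{X_j},v_\theta\rangle+n\|v_\theta\|^2 .
\]
Note that $e^{O(K\log K)}=n^{O(1)}$. The terms of the first sum lie in $[0,1]$ and are integer multiples of $\{(2K+1)!\}^{-2}$. This sum therefore takes $n^{O(1)}$ values.

For the second sum, write $v_\theta(t)=e^{g(t_1+t_2)}$ with $g(u)=u^2/8+u/2-3/2$. Let $x_1+x_2\le K$. Integrating first along the lines $t_1+t_2=u$ gives
\[
(K+1)!\,\langle e_x,v_\theta\rangle=\int_0^1A_x(u)e^{g(u)}du+\int_1^2B_x(u)e^{g(u)}du,
\]
where $A_x,B_x\in\Z[u]$ have degree at most $K+1$ and height $e^{O(K\log K)}$. Since $4g'(u)=u+2$,
\[
\int u^{k+1}e^g=4[u^ke^g]-4k\int u^{k-1}e^g-2\int u^ke^g .
\]
Hence $(K+1)!\langle e_x,v_\theta\rangle$ is an integer combination, with coefficients $e^{O(K\log K)}$, of the five numbers $e^{g(0)}$, $e^{g(1)}$, $e^{g(2)}$, $\int_0^1e^g$ and $\int_1^2e^g$. The second sum thus also takes $n^{O(1)}$ values.
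\end{proof}

\end{document}
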